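# Exact Conditions for Composition in Pufferfish Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Pufferfish privacy protects secrets in correlated data, but its guarantee can collapse when several mechanisms are run on one dataset. Bai, He, Gu, Kifer and Maeng showed that linear composition forces a family of inequalities, the NfC constraints, and gave a separate sufficient condition based on differential privacy. We give conditions that are both necessary and sufficient. An entropic strengthening of NfC always implies linear composition. It is equivalent to linear composition, on any space of datasets, whenever the privacy parameter is divisible, as it is for Laplace noise. Without divisibility, no formula built from arithmetic, exponentials and logarithms characterizes linear composition. For finitely many datasets, NfC itself is equivalent to linear composition up to a one-time penalty, and we prove analogous characterizations for Rényi and approximate Pufferfish. Finally, on $N$ datasets, linear composition with parameter $\epsilon$ forces a differential privacy inequality only with parameter $(N-1)\epsilon$. This disproves a conjecture of Bai et al. We also correct their theorem on post-processing.

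## 1 Introduction

Differential privacy (DP) [7] owes much of its practical value to composition. The privacy parameters of separate releases add up, so a system can be analyzed one component at a time. When records are correlated, however, hiding one record need not hide the facts it contains. Pufferfish privacy [12] addresses this by bounding what a Bayesian attacker learns about specified secrets. The price is that Pufferfish guarantees do not compose in general.

Bai et al. [1] asked which extra conditions restore linear composition. Their main theorem [1, Theorem 4] concerns finitely many datasets and finitely many mechanisms with finite ranges. Suppose these mechanisms compose linearly with parameter $\epsilon$. Then each possible dataset $x$ with one secret has weights $\beta$ on the datasets with the competing secret such that

$$\Pr[\mathcal M(x)=\omega]\le e^{\epsilon}\prod_y \Pr[\mathcal M(y)=\omega]^{\beta(y)}\quad\text{for all }\mathcal M,\omega. \tag{1}$$

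These are the *necessary-for-composition* (NfC) constraints. The sufficient condition in [1] is different: it asks for per-entry DP and a bound on correlations. Bai et al. argue that DP is essentially unavoidable, and conjecture the same for Rényi and approximate Pufferfish.

We determine what composition requires exactly. Our contributions are as follows.

- **NfC is not sufficient**, even together with Pufferfish privacy of a single run. In fact, no formula over the real exponential field characterizes linear composition of a fixed mechanism (Section 4).
- **Entropic NfC is exact.** Our main result, Theorem 2, replaces the dataset $x$ in (1) by a distribution and adds one relative entropy inequality. The new condition is always sufficient, and it is necessary when the privacy parameter is divisible. The sets of datasets, mechanisms and outputs may all be infinite (Section 5.1).
- **NfC is exact up to a one-time penalty.** This gives a converse to the main theorem of [1]. It holds under adaptive composition and at every Rényi order above 1, and it has an analogue for approximate Pufferfish (Section 5.2).
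- **DP can be avoided.** Every NfC constraint survives post-processing, contrary to [1, Theorem 5] (Section 5.3). We find the best linear conversion from DP to Pufferfish, and the best DP parameter that composition forces (Section 6).

## 2 Background and Notation

Let $\mathcal U$ be a measurable space of datasets. A Pufferfish instance consists of a set of priors and a set of ordered pairs of mutually exclusive secrets. A prior $\theta$ and a pair $(s_1,s_2)$ of secrets with positive probability define a *scenario*

$$(P,Q)=\big(\theta(\cdot\mid s_1),\ \theta(\cdot\mid s_2)\big).$$

When $\mathcal U$ is finite, $A$ and $B$ denote the supports of $P$ and $Q$.

For a measurable $u:\mathcal U\to[0,1]$ and a distribution $\mu$, write

$$\mu[u]=\int u\,d\mu,\qquad G_\mu(u)=\exp\int\log u\,d\mu$$

for the arithmetic and geometric means. Note that $G_\mu(uv)=G_\mu(u)G_\mu(v)$. The Gibbs variational principle states that

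$$\log P[u]\ \ge\ \log G_\mu(u)-\mathrm{KL}(\mu\|P). \tag{2}$$

If $P[u]>0$, equality holds at the posterior $d\mu=u\,dP/P[u]$, and both terms on the right are then finite.

### 2.1 Mechanisms and Privacy Definitions

A mechanism $\mathcal M$ has outputs in a Polish space. Its output on $x$ has density $v_\omega(x)$ with respect to a $\sigma$-finite measure that has full support and does not depend on $x$. We call each function $v_\omega$ a *likelihood* of $\mathcal M$.

We assume that $v_\omega(x)$ is measurable in $x$, continuous in $\omega$ and bounded, and we rescale so that $v_\omega\le1$. This covers discrete mechanisms and Laplace and Gaussian noise. It is no restriction for finite $\mathcal U$, since an output can be replaced by its normalized likelihood vector, which is a sufficient statistic.

Let $T_x$ be the law of a release on dataset $x$, and let $T_P=\int T_x\,dP(x)$. Let $D_\alpha$ denote Rényi divergence. The release satisfies the following definitions if the stated inequality holds in every scenario:

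- *$\epsilon$-Pufferfish* [12]: $D_\infty(T_P\|T_Q)\le\epsilon$.
- *$(\alpha,\epsilon)$-Rényi Pufferfish* [16]: $D_\alpha(T_P\|T_Q)\le\epsilon$.
- *$(\epsilon,\delta)$-Pufferfish*: $T_P(E)\le e^\epsilon T_Q(E)+\delta$ for all events $E$.

The corresponding forms of DP impose these inequalities on $T_x,T_y$ for neighboring datasets $x,y$. In *per-entry* DP, neighbors are tables that differ in one cell.

### 2.2 Trust and Threat Model

A trusted curator offers a *library* $\mathcal W$ of mechanisms, each with a *charge* $\epsilon(\mathcal M)\in[0,\infty)$. One algorithm may be listed with several charges. In a *session*, the attacker requests $k$ runs on the same dataset, each with fresh randomness. Each request may depend measurably on earlier outputs. The likelihood of the transcript is the product $u=v_1\cdots v_k$ of the observed likelihoods.

The library *composes linearly* if every fixed list $\mathcal M_1,\dots,\mathcal M_k$ of its members, with repetition allowed, is jointly $\sum_i\epsilon(\mathcal M_i)$-Pufferfish. By continuity and full support, this is equivalent to

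$$P[v_1\cdots v_k]\le e^{\sum_i\epsilon(\mathcal M_i)}\,Q[v_1\cdots v_k] \tag{3}$$

for all scenarios, all lists, and all likelihoods $v_i$ of $\mathcal M_i$. Since (3) bounds each transcript separately, it covers adaptive sessions too.

## 3 Related Work

***Pufferfish and composition.*** The closest work is [1]. Earlier, Song et al. [18, 19] introduced the Wasserstein and Markov Quilt mechanisms and proved composition results for the latter. A correlation penalty that is paid only once appears in [1, Theorem 7]. Ghosh and Kleinberg [11] bound the inferential leakage of DP mechanisms. Nuradha and Goldfeld [15] study composition for a mutual information variant of Pufferfish. Work on Rényi Pufferfish includes noise calibration and amplification by iteration [6, 16]. We know of no earlier characterization of the libraries that compose linearly in an arbitrary Pufferfish instance.

***Composite hypothesis testing.*** Weighted geometric means are known to govern strong converse exponents for repeated samples from one experiment. See Mosonyi, Szilágyi and Weiner [14], Bunth and Vrana [3], and Frenkel et al. [9]. The quantity (6) below and its data processing inequality appear in [3]. For a single mechanism with finite range and positive probabilities, Theorem 4 is close to those results. We add arbitrary libraries and outputs, adaptivity and an explicit penalty. The minimax quantity in Theorem 5 goes back to Chernoff [5].

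***Entropy duality.*** Theorem 2 rests on the classical duality between cumulant generating functions and relative entropy. Aubrun and Nechita [2] and Fritz [10] use comparisons of such generating functions to order random walks. Chandrasekaran and Shah [4] use relative entropy to certify that sums of exponentials are nonnegative.

## 4 Isolated Failures of Composition

We begin with an example that limits the form any exact condition can take. Proofs omitted from the text are in the appendix.

**Example 1.** There are six datasets. Let $P=(4,2,3)/9$ on $x_1,x_2,x_3$ and $Q=(6,2,1)/9$ on $y_1,y_2,y_3$. The scenarios are $(P,Q)$ and $(Q,P)$. For $t\ge1$, put $\lambda=2^{-1/t}$ and $\kappa=2^{-1/(t+1/2)}$. The mechanism $\mathcal M_t$ has charge $\epsilon=\log9$ and outputs one bit:

| dataset | $x_1$ | $x_2$ | $x_3$ | $y_1$ | $y_2$ | $y_3$ |
|---|---|---|---|---|---|---|
| probability of 1 | $\lambda^2\kappa/2$ | $\kappa/2$ | $\lambda/2$ | $\lambda\kappa/18$ | $\lambda^2/18$ | $1/18$ |

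**Theorem 1.** *Each $\mathcal M_t$ is $\epsilon$-Pufferfish and satisfies NfC. Its $k$-fold composition violates $k\epsilon$-Pufferfish exactly when $t<k<t+\frac12$. Consequently, in this instance, the set of one-bit mechanisms that compose linearly with charge $\log 9$ is not first-order definable in $(\mathbb R,+,\cdot,<,\exp)$, even with real parameters.*

For example, taking $t=k-\frac14$ with $k\ge2$ makes composition fail at $k$ runs and at no other number of runs. The last assertion rules out every finite combination of NfC, entropy and divergence inequalities, even with quantifiers over weights. The obstruction is that the number of runs is an integer. The next section removes it in two ways: by letting the privacy parameter be divided, or by allowing a one-time penalty.

## 5 Necessary and Sufficient Conditions for Composition

### 5.1 Linear Composition

Privacy definitions normally allow a budget to be spent in arbitrarily small pieces. We formalize this as follows.

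**Definition 1 (Divisibility).** A library is *divisible* if, for every member $\mathcal M$, likelihood $v$ of $\mathcal M$ and integer $n\ge1$, some member with charge at most $\epsilon(\mathcal M)/n$ has a likelihood that is a positive multiple of $v^{1/n}$.

Additive noise families with densities proportional to $e^{-t\phi(\omega-f(x))}$ and charges proportional to $t>0$ are divisible. So is the library of all mechanisms satisfying a fixed system of DP or NfC constraints, as the parameter ranges over $\epsilon>0$ (Lemma 9).

**Definition 2 (Entropic NfC).** A library satisfies *entropic NfC* if, for every scenario $(P,Q)$ and every distribution $\mu$ with $\mathrm{KL}(\mu\|P)<\infty$, there is a distribution $\beta$ such that

$$G_\mu(v)\le e^{\epsilon(\mathcal M)}G_\beta(v)\quad\text{for all }\mathcal M\in\mathcal W\text{ and all likelihoods }v\text{ of }\mathcal M, \tag{4}$$

$$\mathrm{KL}(\beta\|Q)\le \mathrm{KL}(\mu\|P). \tag{5}$$

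Think of $\mu$ as a belief about the data under the first secret. It must be matched by a belief $\beta$ under the second secret that explains every output almost as well and is no farther from its own prior. When $\mu$ is a point mass, (4) is the NfC constraint (1).

**Theorem 2 (Exact Condition for Linear Composition).** *Let $\mathcal W$ be a library on any space of datasets.*

*(a) If $\mathcal W$ satisfies entropic NfC, then it composes linearly.*

*(b) If $\mathcal W$ is divisible and composes linearly, then it satisfies entropic NfC.*

*(c) If $\mathcal W$ consists of finitely many mechanisms with finite ranges and composes linearly, then it satisfies Definition 2 with the finite term*

$$\sum_{\mathcal M\in\mathcal W}\ \sum_{\omega:\,G_\mu(v_\omega)>0}\big(\epsilon(\mathcal M)-\log G_\mu(v_\omega)\big)$$

*added to the right side of (5). Inequality (4) is unchanged.*

Part (c) needs no divisibility. Applied to point masses, it recovers [1, Theorem 4] for the datasets of positive prior probability and extends it to countable $\mathcal U$. (Composition does not constrain datasets that every prior excludes.)

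*Proof sketch.* For (a), take $\mu$ to be the attacker's posterior and apply (2) twice. For (b), if no suitable $\beta$ exists, a separating hyperplane gives exponents $c_i$ for which $\prod_i v_i^{c_i}$ violates (3). Divisibility realizes this product as a transcript. For (c), we round the exponents up instead.

The theorem also gives entropic NfC an exact meaning for libraries that are not themselves divisible.

**Corollary 3.** *A library with positive charges satisfies entropic NfC if and only if it is contained in a divisible library that composes linearly.*

### 5.2 Composition with a One-Time Penalty

For the rest of the main text, $\mathcal U$ is finite. For $1<\alpha<\infty$, define

$$D_\alpha(\mathcal M;x,\beta)=\frac1{\alpha-1}\log\ \mathbb E_{\omega\sim\mathcal M(x)}\left(\frac{v_\omega(x)}{G_\beta(v_\omega)}\right)^{\alpha-1}. \tag{6}$$

Let $D_\infty(\mathcal M;x,\beta)$ be the essential supremum of $\log\big(v_\omega(x)/G_\beta(v_\omega)\big)$ under $\mathcal M(x)$. Then $D_\infty(\mathcal M;x,\beta)\le\epsilon$ is the NfC constraint. For a point mass $\beta$, (6) is the divergence used in Rényi DP.

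**Theorem 4 (Exact Condition up to a Penalty).** *Fix a library, a scenario $(P,Q)$ and $\alpha\in(1,\infty]$. The following are equivalent.*

*(i) Each $x\in A$ has a distribution $\beta_x$ on $B$ with $D_\alpha(\mathcal M;x,\beta_x)\le\epsilon(\mathcal M)$ for all $\mathcal M\in\mathcal W$.*

*(ii) There is $a<\infty$ such that, for every $\epsilon_{\rm tot}$, every adaptive session whose charges always sum to at most $\epsilon_{\rm tot}$ has $D_\alpha(T_P\|T_Q)\le\epsilon_{\rm tot}+a$.*

*(iii) For every fixed sequence $\mathcal M_1,\mathcal M_2,\dots$ with finitely many distinct members, the first $k$ runs have $D_\alpha(T_P\|T_Q)\le\sum_{i\le k}\epsilon(\mathcal M_i)+o(k)$.*

*Given (i), one can take*

$$a=\log\max_{y\in B}\frac{\sum_{x\in A}P(x)\beta_x(y)}{Q(y)}. \tag{7}$$

Thus a library that exceeds its charges only by a sublinear amount exceeds them by at most a constant. The penalty (7) is at most $\log(1/\min_{y\in B} Q(y))$. It is zero when the weights form a coupling, that is, when $\sum_xP(x)\beta_x=Q$. For several scenarios, one takes the supremum of their penalties.

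*Proof sketch.* The constraints in (i) multiply along a transcript. The AM–GM inequality is then applied once, at the end, which costs $a$. If (i) fails, a minimax argument gives a block of mechanisms whose repetition exceeds its charges at a linear rate.

For approximate Pufferfish we hold $\delta$ fixed, because the additive bound $k\delta$ is vacuous after $1/\delta$ runs.

**Theorem 5 (Approximate Pufferfish).** *Fix a scenario and a finite library with finite ranges and common charge $\epsilon$. The following are equivalent.*

*(i) Each $x\in A$ has a distribution $\beta_x$ on $B$ with $\sum_y\beta_x(y)\,\mathrm{KL}(\mathcal M(x)\|\mathcal M(y))\le\epsilon$ for all $\mathcal M\in\mathcal W$.*

*(ii) For each fixed $\delta\in(0,1)$, all sessions of $k$ runs are $(k\epsilon+o(k),\delta)$-Pufferfish in this scenario.*

*Given (i), the term $o(k)$ can be taken to be $O(\sqrt k)$.*

### 5.3 Post-processing Invariance

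The argument for DP in [1] relies on [1, Theorem 5]. That theorem asserts that a non-redundant NfC system is invariant under post-processing only if every $\beta$ is a point mass. The assertion is incorrect, as the following special case of data processing shows (compare [3, Proposition 3.8]).

**Proposition 6.** *If a discrete mechanism satisfies (1), then so does every post-processing of it, with the same $\epsilon$ and $\beta$.*

*Proof.* Let $f_\omega$ be the probability that post-processing maps $\omega$ into a given event. By (1) and Hölder's inequality,

$$\sum_\omega f_\omega v_\omega(x)\le e^\epsilon\sum_\omega\prod_y\big(f_\omega v_\omega(y)\big)^{\beta(y)}\le e^\epsilon\prod_y\Big(\sum_\omega f_\omega v_\omega(y)\Big)^{\beta(y)}.\qquad\square$$

The error in [1] is in Step 3 of the proof, which applies AM–GM termwise inside a sum $\sum_iw_i\log(\cdot)$. The relevant coefficients are $w_i=-\beta_i<0$, so the inequality goes the other way.

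## 6 Constructing Composable Mechanisms

### 6.1 From Differential Privacy

Let $\mathcal U$ be the set of all tables of a fixed shape over finite domains. Theorem 4 recovers the influence-curve guarantee of [1]. Suppose that, outside some $b$ cells, the marginals of $P$ and $Q$ agree within a factor $e^a$. Let $\beta_x$ be $Q$ conditioned to agree with $x$ outside those cells. A per-entry $\epsilon$-DP mechanism then satisfies NfC with charge $b\epsilon$, and the penalty (7) is at most $a$.

Theorem 2 gives the best conversion that has no penalty. Let $W_1$ be the Wasserstein distance for the Hamming metric on cells, and set

$$c^\star=\sup_{(P,Q)}\ \sup_{\mu\ll P}\ \min\big\{W_1(\mu,\beta):\ \mathrm{KL}(\beta\|Q)\le \mathrm{KL}(\mu\|P)\big\}.$$

**Corollary 7.** *Let $c>0$. Per-entry $\epsilon$-DP implies $c\epsilon$-Pufferfish for every $\epsilon>0$ if and only if $c\ge c^\star$.*

### 6.2 Beyond Differential Privacy

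Averaging over $\beta$ allows mechanisms whose DP parameter is far larger than their charge.

**Example 2.** Split an even number $N$ of datasets into two halves. Let $P$ and $Q$ be uniform on the halves, with scenarios $(P,Q)$ and $(Q,P)$. On input $x$, output $\omega\in\mathcal U$ with probability proportional to $e^{\epsilon H(x,\omega)}$, where

$$H(x,\omega)=\begin{cases}0&\text{if }\omega=x,\\ N-1&\text{if }\omega\text{ and }x\text{ are in different halves},\\ N&\text{otherwise.}\end{cases}$$

**Theorem 8 (The DP Guarantee Forced by Composition).**

*(a) Suppose $|\mathcal U|=N$, both $(P,Q)$ and $(Q,P)$ are scenarios, and $\mathcal W$ composes linearly. Then there are datasets $x,y$ with opposite secrets such that $D_\infty(\mathcal M(x)\|\mathcal M(y))\le(N-1)\epsilon(\mathcal M)$ for all $\mathcal M\in\mathcal W$.*

*(b) The factor $N-1$ is optimal for every even $N$. The mechanism of Example 2 composes linearly with charge $\epsilon$. Yet for all distinct $x,y$, some output $\omega$ has $v_\omega(x)\ge e^{-\epsilon}/N$ and $v_\omega(x)\ge e^{(N-1)\epsilon}v_\omega(y)$.*

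Part (b) disproves the conjecture at the end of [1, Section 5], that composable Rényi or approximate Pufferfish requires the corresponding form of DP. The mechanism composes linearly under both variants, because it does so under pure Pufferfish. But for *every* pair of distinct datasets,

$$D_\alpha(\mathcal M(x)\|\mathcal M(y))\ge(N-1)\epsilon-\frac{\epsilon+\log N}{\alpha-1},$$

which is unbounded in $N$ for fixed $\epsilon>0$ and $\alpha>1$. Likewise, $(\epsilon',\delta)$-DP fails for every such pair when

$$\delta<\frac{e^{-\epsilon}}{N}\big(1-e^{\epsilon'-(N-1)\epsilon}\big).$$

With four datasets and $\epsilon=\epsilon'=1$, this already covers all $\delta\le0.07$.

## 7 Conclusions and Future Work

Entropic NfC characterizes linear composition for divisible libraries, and Theorem 1 shows that divisibility cannot simply be dropped. On finitely many datasets, NfC and its Rényi analogue characterize linear composition up to a constant. Both conditions admit mechanisms that are far from differentially private.

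We have not given an efficient way to check entropic NfC for large structured priors. It also remains open to find a penalty-free characterization at finite Rényi orders, and to extend Theorem 4 to infinitely many datasets.

## A Proofs

### A.1 Proof of Theorem 1

We have $\frac12\le\lambda<\kappa<1$. So the probability of output 1 lies in $[\frac1{16},\frac12]$ on each $x_i$ and is at most $\frac1{18}$ on each $y_j$. Both likelihoods therefore satisfy $v(y_j)\le9v(x_i)$ and $v(x_i)\le9v(y_3)$ for all $i,j$. This gives NfC in both scenarios. The first inequality also gives (3) in the scenario $(Q,P)$.

Now consider $(P,Q)$ and a transcript with $i$ ones and $j$ zeros. Let $u$ be its likelihood. If $j\ge1$, keeping only $y_3$ gives

$$9^{i+j}Q[u]\ge9^{j-1}2^{-i}(17/18)^j\ge2^{-i}(17/18)^j\ge P[u].$$

If $j=0$ and $i=k$, put $l=\lambda^k$ and $m=\kappa^k$. Then

$$9\cdot2^k\big(9^kQ[u]-P[u]\big)=6lm+2l^2+1-4l^2m-2m-3l=(1-l)(2l-1)(2m-1).$$

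Since $l<m<1$, this is negative exactly when $l<\frac12<m$, that is, when $t<k<t+\frac12$. In particular it is nonnegative for $k=1$.

Hence $\mathcal M_t$ composes linearly exactly for $t\in\bigcup_{n\ge1}[n,n+\frac12]$. The probabilities of $\mathcal M_t$ are definable functions of $t$, so a formula for linear composition would define this set. But the real exponential field is o-minimal [20]: every subset of $\mathbb R$ definable in it with parameters is a finite union of points and intervals. $\square$

### A.2 Proof of Theorem 2

**Part (a).** Let $u=v_1\cdots v_k$ have total charge $\epsilon$. We may assume $P[u]>0$. Let $d\mu=u\,dP/P[u]$ and take $\beta$ from Definition 2. Multiplying (4) over the factors gives $G_\mu(u)\le e^\epsilon G_\beta(u)$. By (2) and (5),

$$\log P[u]=\log G_\mu(u)-\mathrm{KL}(\mu\|P)\le\epsilon+\log G_\beta(u)-\mathrm{KL}(\beta\|Q)\le\epsilon+\log Q[u].$$

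This is (3).

**Parts (b) and (c).** Fix a scenario and $\mu$ with $\mathrm{KL}(\mu\|P)<\infty$. Call a pair $(\mathcal M,v)$ *active* if $G_\mu(v)>0$. Other pairs satisfy (4) for every $\beta$. For an active pair, (4) reads

$$\beta[-\log v]\le\epsilon(\mathcal M)-\log G_\mu(v),$$

and the right side is finite and nonnegative.

*Step 1: compactness.* Identify each $\beta\ll Q$ with its density in $L^1(Q)$. For finite $\rho$, the ball $\{\beta:\mathrm{KL}(\beta\|Q)\le\rho\}$ is convex and uniformly integrable, and it is norm closed by Fatou's lemma. It is therefore weakly compact by the Dunford–Pettis theorem. The map $\beta\mapsto\beta[-\log v]$ is weakly lower semicontinuous, being the supremum over $n$ of the continuous maps $\beta\mapsto\beta[\min(n,-\log v)]$.

*Step 2: separation.* Take finitely many active pairs $(\mathcal M_i,v_i)$, $1\le i\le m$. In case (c), take all of them. Put $\epsilon_i=\epsilon(\mathcal M_i)$ and $r_i=\epsilon_i-\log G_\mu(v_i)$. Set

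$$r_0=\mathrm{KL}(\mu\|P)\ \text{ in case (b)},\qquad r_0=\mathrm{KL}(\mu\|P)+\sum_{i=1}^mr_i\ \text{ in case (c)}.$$

Let $C\subseteq[0,\infty)^{m+1}$ consist of the vectors $(\rho_0,\dots,\rho_m)$ for which some $\beta$ satisfies

$$\mathrm{KL}(\beta\|Q)\le\rho_0\quad\text{and}\quad\beta[-\log v_i]\le\rho_i\quad(1\le i\le m).$$

The set $C$ is convex and upward closed, and it is closed by Step 1. We claim that $r=(r_0,\dots,r_m)$ belongs to $C$.

Suppose not. Strict separation gives a vector $c$ with $\inf_{\rho\in C}\langle c,\rho\rangle>\langle c,r\rangle$. Upward closure forces $c\ge0$. (If $C$ is empty, take any $c\ge0$.) Increasing a coordinate of $c$ cannot decrease the infimum. After a small increase and a rescaling, we may therefore assume that $c_0=1$ and that $c_1,\dots,c_m$ are positive rationals.

In case (c), also round $c_1,\dots,c_m$ up to integers. This increases $\sum_{i\ge1}c_ir_i$ by at most $\sum_{i\ge1}r_i$. In both cases we obtain

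$$\inf_{\rho\in C}\Big(\rho_0+\sum_{i=1}^mc_i\rho_i\Big)>\mathrm{KL}(\mu\|P)+\sum_{i=1}^mc_ir_i. \tag{8}$$

*Step 3: a transcript.* Let $u=\prod_iv_i^{c_i}$. Up to a positive factor, $u$ is a product of likelihoods from the library with total charge at most $\sum_ic_i\epsilon_i$. This is immediate in case (c). In case (b), apply divisibility with $n$ a common denominator of the $c_i$. By (3) and then (2),

$$-\log Q[u]\le\sum_ic_i\epsilon_i-\log P[u]\le \mathrm{KL}(\mu\|P)+\sum_ic_ir_i.$$

In particular $Q[u]>0$. The posterior $d\beta=u\,dQ/Q[u]$ satisfies

$$\mathrm{KL}(\beta\|Q)+\sum_ic_i\,\beta[-\log v_i]=-\log Q[u].$$

All terms on the left are nonnegative, hence finite. Since each $c_i>0$, they define a point of $C$, and this point contradicts (8). So $r\in C$.

This proves (c). In case (b), it shows that the constraints (4) cut out closed subsets of the compact ball (5) that have the finite intersection property. Hence one $\beta$ satisfies all of them. $\square$

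### A.3 Proofs of Corollaries 3 and 7

**Lemma 9.** *Fix any set of pairs of distributions $(\mu,\beta)$. Call $w:\mathcal U\to[0,1]$ $\epsilon$-admissible if $G_\mu(w)\le e^\epsilon G_\beta(w)$ for all these pairs. Form the library that lists a mechanism with charge $\epsilon>0$ whenever all its likelihoods are $\epsilon$-admissible. Then every $\epsilon$-admissible $w$ is a positive multiple of a likelihood of a member with charge $\epsilon$, and the library is divisible.*

*Proof.* Consider the mechanism that outputs 1 with probability $(1-e^{-\epsilon})w(x)$ and outputs 0 otherwise. The likelihood of 1 is $\epsilon$-admissible by homogeneity. The likelihood of 0 is $\epsilon$-admissible because its values lie in $[e^{-\epsilon},1]$. For divisibility, apply this to $v^{1/n}$, which is $(\epsilon/n)$-admissible whenever $v$ is $\epsilon$-admissible. $\square$

**Corollary 3.** Suppose $\mathcal W$ satisfies entropic NfC, and apply Lemma 9 to the pairs $(\mu,\beta)$ that witness this. The resulting library contains $\mathcal W$, is divisible, and composes linearly by Theorem 2(a). The converse follows from Theorem 2(b), because entropic NfC passes to sublibraries. $\square$

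**Corollary 7.** For every $\epsilon>0$, list each per-entry $\epsilon$-DP mechanism with charge $c\epsilon$. Since DP composes, this library composes linearly exactly when the stated implication holds.

Apply Lemma 9 to the pairs of point masses on neighboring tables. It shows that the library is divisible. It also shows that the nonzero likelihoods at DP parameter $\epsilon$ are, up to scale, exactly the functions $e^{\epsilon g}$ with $g$ 1-Lipschitz in the Hamming metric. So (4) says that $\mu[g]-\beta[g]\le c$ for all such $g$. By Kantorovich–Rubinstein duality, this is $W_1(\mu,\beta)\le c$. Now apply Theorem 2(a) and (b). $\square$

### A.4 Proof of Theorem 4

**(i) implies (ii).** Let $u$ be the likelihood of the transcript. By AM–GM and (7),

$$\sum_xP(x)G_{\beta_x}(u)\le\sum_{x,y}P(x)\beta_x(y)u(y)\le e^aQ[u]. \tag{9}$$

If $\alpha=\infty$, multiplying the constraints gives $u(x)\le e^{\epsilon_{\rm tot}}G_{\beta_x}(u)$, and (9) finishes the proof.

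Let $\alpha<\infty$. As in the analysis of Rényi filters [8], the products

$$\prod_{i\le j}\left(e^{-\epsilon(\mathcal M_i)}\frac{v_i(x)}{G_{\beta_x}(v_i)}\right)^{\alpha-1}$$

form a nonnegative supermartingale under $T_x$, by (i). Hence

$$\mathbb E_{T_x}\big(u(x)/G_{\beta_x}(u)\big)^{\alpha-1}\le e^{(\alpha-1)\epsilon_{\rm tot}}. \tag{10}$$

Put $\Phi(p,q)=p^\alpha q^{1-\alpha}$, with $\Phi(0,q)=0$ and $\Phi(p,0)=\infty$ for $p>0$. This function is jointly convex and is nonincreasing in $q$. By (9) and convexity,

$$\Phi(P[u],Q[u])\le e^{(\alpha-1)a}\sum_xP(x)\,\Phi\big(u(x),G_{\beta_x}(u)\big).$$

Integrating over transcripts and using (10) gives (ii).

**(ii) implies (iii).** This is immediate.

**(iii) implies (i).** Suppose (i) fails at $x\in A$. Put $h=1/(\alpha-1)$, with $h=0$ if $\alpha=\infty$. Let

$$B_x=\{y\in B:\ \mathcal M(x)\ll\mathcal M(y)\text{ for all }\mathcal M\in\mathcal W\}.$$

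For $y\in B_x$, the variable $Z_y=\log\big(v_\omega(x)/v_\omega(y)\big)$ is finite almost surely under each $\mathcal M(x)$. Call a distribution $R$ a *tilt* of $\mathcal M$ if it has bounded density with respect to $\mathcal M(x)$ and all $Z_y$, $y\in B_x$, are bounded $R$-almost surely.

*Step 1: datasets outside $B_x$.* For each $y\in B\setminus B_x$, some mechanism gives $v_\omega(y)=0$ with positive probability on input $x$. That mechanism has a tilt concentrated on this event. These finitely many mechanisms and tilts form the *prefix*. If $B_x$ is empty, any sequence beginning with the prefix has infinite divergence from then on, contrary to (iii). So assume $B_x\ne\emptyset$.

*Step 2: minimax.* For a tilt $R$ of $\mathcal M$, define $z(\mathcal M,R)\in\mathbb R^{B_x}$ by

$$z(\mathcal M,R)_y=\mathbb E_RZ_y-h\,\mathrm{KL}(R\|\mathcal M(x))-\epsilon(\mathcal M).$$

For every distribution $\beta$ on $B_x$,

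$$\sup_R\,\langle\beta,z(\mathcal M,R)\rangle\ge D_\alpha(\mathcal M;x,\beta)-\epsilon(\mathcal M). \tag{11}$$

To see this, let $g=\sum_y\beta(y)Z_y$ and $E_n=\{\max_y|Z_y|\le n\}$. For finite $\alpha$, take $R$ with density proportional to $e^{g/h}\mathbf 1_{E_n}$. Then

$$\mathbb E_Rg-h\,\mathrm{KL}(R\|\mathcal M(x))=h\log\mathbb E_{\mathcal M(x)}\big[e^{g/h}\mathbf 1_{E_n}\big],$$

which increases to $D_\alpha(\mathcal M;x,\beta)$. For $\alpha=\infty$, condition $\mathcal M(x)$ on $E_n\cap\{g>s\}$, where $s$ is any number below the essential supremum of $g$ and $n$ is large.

Let $K$ be the convex hull of all vectors $z(\mathcal M,R)$. Since (i) fails at $x$, (11) gives $\sup_{z\in K}\langle\beta,z\rangle>0$ for every $\beta$. This supremum is lower semicontinuous in $\beta$, so its minimum over the simplex is positive. The minimax theorem [17] applies to a bilinear function on two convex sets, one of them compact. It yields a point of $K$ with all coordinates positive.

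This point is a finite convex combination. Perturb its weights to rationals and clear denominators. We obtain a *block* $(\mathcal M_1,R_1),\dots,(\mathcal M_m,R_m)$ and $\gamma>0$ with

$$\sum_{i=1}^mz(\mathcal M_i,R_i)_y\ge\gamma\quad\text{for all }y\in B_x. \tag{12}$$

*Step 3: change of measure.* Run the prefix once and then the block $r$ times. Let $R$ be the product of the corresponding tilts. Below, $O(\cdot)$ refers to $r\to\infty$. Since $T_P\ge P(x)T_x$,

$$\mathrm{KL}(R\|T_P)\le r\sum_i\mathrm{KL}(R_i\|\mathcal M_i(x))+O(1).$$

Under $R$, the transcript likelihood $u$ vanishes on $B\setminus B_x$. Therefore

$$\ell:=\log\frac{P[u]}{Q[u]}\ge\log P(x)+\min_{y\in B_x}S_y,\qquad S_y=\log\frac{u(x)}{u(y)}.$$

Each $S_y$ is a sum of independent, uniformly bounded variables under $R$. It has mean $r\sum_i\mathbb E_{R_i}Z_y+O(1)$ and variance $O(r)$. As $B_x$ is finite,

$$\mathbb E_R\min_yS_y\ge\min_y\mathbb E_RS_y-O(\sqrt r).$$

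Finally, $D_\alpha(T_P\|T_Q)\ge\mathbb E_R\ell-h\,\mathrm{KL}(R\|T_P)$. For finite $\alpha$ this is Jensen's inequality, and for $\alpha=\infty$ it holds because $R\ll T_P$. Combining these bounds with (12) gives

$$D_\alpha(T_P\|T_Q)\ge r\sum_{i=1}^m\epsilon(\mathcal M_i)+r\gamma-O(\sqrt r).$$

The prefix has a fixed length and a fixed charge, so this contradicts (iii). $\square$

### A.5 Proof of Theorem 5

Assume (i). Under $\mathcal M(x)$, the variable $\log\big(v_\omega(x)/G_{\beta_x}(v_\omega)\big)$ has mean at most $\epsilon$. There are finitely many datasets, mechanisms and outputs, so its absolute value is almost surely at most a constant $c$. Hoeffding's lemma gives

$$D_\alpha(\mathcal M;x,\beta_x)\le\epsilon+(\alpha-1)c^2/2.$$

Apply Theorem 4 with these charges. Every session of $k$ runs has

$$D_\alpha(T_P\|T_Q)\le k\epsilon+k(\alpha-1)c^2/2+a,$$

where $a$ is given by (7) and does not depend on $\alpha$. A bound $D_\alpha\le\rho$ implies the $\big(\rho+\frac{\log(1/\delta)}{\alpha-1},\delta\big)$ inequality [13, Proposition 3]. Taking $\alpha=1+k^{-1/2}$ proves (ii) with error $O(\sqrt k)$.

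Conversely, suppose (i) fails at $x$. Define $B_x$ as in A.4. Here it is the set of $y\in B$ for which $\mathrm{KL}(\mathcal M(x)\|\mathcal M(y))$ is finite for all $\mathcal M$. The minimax theorem for finite games gives a distribution $w$ on $\mathcal W$ and $\gamma>0$ with

$$\sum_{\mathcal M}w(\mathcal M)\,\mathrm{KL}(\mathcal M(x)\|\mathcal M(y))>\epsilon+\gamma\quad\text{for all }y\in B_x.$$

If $B_x$ is empty, any $w$ and $\gamma$ will do. Perturb $w$ to be positive and rational, and run the mechanisms periodically with these frequencies. Let

$$E=\Big\{u(x)>e^{k(\epsilon+\gamma)}\max_{y\in B}u(y)\Big\}.$$

Under $T_x$, each $y\notin B_x$ eventually has $u(y)=0$ almost surely. The law of large numbers handles each $y\in B_x$. Hence $T_x(E)\to1$, and so $T_P(E)\ge P(x)-o(1)$. On the other hand, $T_Q(E)\le e^{-k(\epsilon+\gamma)}$. This violates (ii) for every $\delta<P(x)$. $\square$

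### A.6 Proof of Theorem 8

**Part (a).** Apply Theorem 4 with $\alpha=\infty$ to both scenarios. The weights $\beta_x$ are the transition probabilities of a Markov chain $(X_j)$ on $A\cup B$ that changes secret at every step. Choose a closed communicating class, with stationary distribution $\pi$, and a state $y$ in it with $\pi(y)\ge1/N$.

Let $\tau$ be the hitting time of $y$. The mean return time formula gives

$$1+\sum_x\beta_y(x)\,\mathbb E_x\tau=1/\pi(y)\le N.$$

So some $x$ with $\beta_y(x)>0$ has $\mathbb E_x\tau\le N-1$. This $x$ lies in the class and has the opposite secret to $y$.

Let $v$ be a likelihood of $\mathcal M\in\mathcal W$. If $v$ vanishes at a state of the class, NfC forces it to vanish at every predecessor of that state, and hence on the whole class. The required inequality is then trivial. Otherwise, NfC says that $\log v(X_j)+j\epsilon(\mathcal M)$ is a submartingale with bounded increments. Optional stopping at $\tau$ gives

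$$\log v(x)\le\log v(y)+(N-1)\epsilon(\mathcal M).$$

**Part (b).** The normalizing constant $Z=\sum_\omega e^{\epsilon H(x,\omega)}$ does not depend on $x$ and is at most $Ne^{N\epsilon}$. Let $\beta_x$ be uniform on the half that does not contain $x$. There are two cases.

- If $\omega$ is in that half, then $H(x,\omega)=N-1$ and $\beta_x[H(\cdot,\omega)]=N-2$.
- Otherwise, $H(x,\omega)\le N$ and $\beta_x[H(\cdot,\omega)]=N-1$.

So NfC holds with charge $\epsilon$. The penalty (7) is zero in both scenarios, and Theorem 4 gives linear composition.

For distinct $x,y$, take $\omega=y$. Then $v_\omega(y)=1/Z$ and $v_\omega(x)\ge e^{(N-1)\epsilon}/Z\ge e^{-\epsilon}/N$. $\square$
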